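# Task-specific Bias Can Be Partly Averaged Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for nonlinear meta-learning read a representation off the task covariance $C_N=\frac1N\sum_i f_i\otimes f_i$ of $N$ regression functions in a reproducing kernel Hilbert space. Existing guarantees stop improving with $N$ once they reach the bias of a ridge estimate built from $n$ samples. We ask how much of this floor is unavoidable. Under eigenvalue, embedding and source conditions with exponents $p,\alpha,r$, we estimate $C_N$ at the rate

$$(nN)^{-\frac r{2r+1+p}}+\Big(n^{1/\alpha}L^{\min\{1/\alpha,\,2\}}\Big)^{-r},\qquad L=\min\{n,\log(eN)\},$$

up to a factor $n^{\varepsilon}$ in the second term. We prove a matching lower bound for all estimators, except when $p<\alpha<1/2$ and $L>n^{p/\alpha}$. Tasks therefore keep helping until $\log N$ is of order $n$, and the law governing this gain changes at $\alpha=1/2$. For $\alpha=1$ we determine the risk up to constants for all $n$ and $N$. The main tool is a bound on the expected ridge resolvent at complex sample sizes.

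## 1 Introduction

Meta-learning uses many related source tasks to find a representation on which a new task can be learned from little data. In the nonlinear model of Meunier, Li, Gretton and Kpotufe (2023), the source regression functions $f_1,\dots,f_N$ lie in a reproducing kernel Hilbert space (RKHS), and each task has its own unknown input distribution. The representation is the leading eigenspace of the *task covariance*

$$C_N=\frac1N\sum_{i=1}^Nf_i\otimes f_i .$$

Their pre-training theorem bounds the error in estimating $C_N$, and it does not use the rank of $C_N$. The bound has a variance term that decreases with $N$ and a bias term that does not. They reduce the bias by under-regularizing each task. This leaves a floor of $n^{-r/\alpha}$ for $r\le1/2$ and $n^{-r/(1+p)}$ for $r>1/2$.

It is not clear whether this floor belongs to ridge regression or to the problem. A learner could pool the data in any way, or use task estimates of enormous variance, which only a very large $N$ makes affordable. So how much of the bias can be removed by having more tasks?

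In the present work we show that a definite part of it can. Put $L=\min\{n,\log(eN)\}$. When $\alpha\ge1/2$, the best possible floor is essentially $(nL)^{-r/\alpha}$, as if each task had $nL$ samples. This effective sample size grows to $n^2$ and then stops. When $\alpha<1/2$, a second obstruction takes over and the floor is $(n^{1/\alpha}L^2)^{-r}$, in the range specified in Theorem 1. The first obstruction comes from inputs too rare to be seen. The second comes from chains of inputs too long to be seen in full.

Our estimator computes weighted ridge resolvents on subsamples of several sizes and extrapolates them to a sample size larger than $n$. To justify this, we prove that the expected resolvent remains bounded when the sample size is a complex number with argument smaller than $\min\{\pi/2,\pi\alpha\}$ (Theorem 3). The two angles correspond to the two obstructions.

The results also give the least worst-case bias of any kernel regression estimator (Corollary 1), and rates for the best $s$-dimensional representation of tasks that need not share one exactly (Corollary 2).

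### Related Work

We start with meta-learning. Split-sample outer products were used by Kong et al. (2020) in the linear setting. Sharp subspace rates for exactly shared finite-dimensional representations are due to Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026); the latter leave approximately shared and nonlinear representations open. The closest work is Meunier et al. (2023), whose assumptions we adopt. They give no lower bound, and leave open whether their rate $n^{-r/2}$ for $N\gtrsim e^n$ can be improved. Our term $(nN)^{-r/(2r+1+p)}$ is the usual RKHS-norm regression rate for $nN$ samples (Blanchard and Mücke, 2018; Fischer and Steinwart, 2020).

We next consider bias reduction. Under-regularizing before averaging appears in Zhang, Duchi and Wainwright (2015). Bach (2020) extrapolates in the ridge parameter, and Jiao and Han (2020) analyze the jackknife, which extrapolates in the sample size, for binomial data. Dereziński, Warmuth and Hsu (2022) remove the bias of least squares by changing how inputs are sampled, which is not possible here.

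Effective sample sizes $n\log N$ and $n^2$ are known for populations of binomial parameters (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). They are related to the problem of unseen species (Orlitsky, Suresh and Wu, 2016; Wu and Yang, 2019). We borrow Chebyshev approximation and moment matching from that literature. Those scalar problems have no counterpart of $\alpha$.

Finally, our proofs adapt the moving barriers of Batson, Spielman and Srivastava (2012), the tensor construction of Smolyak (1963), and the device of hiding a parity along a path (Berry et al., 2007).

## 2 Background & Notations

**Function Spaces & Operators.** Let $\mathcal H$ be a separable RKHS with kernel $K$ and measurable feature map $\phi$, normalized so that $\|\phi(x)\|\le1$. A task is a law $\mu$ of $(X,Y)$. Its regression function is $f=\mathbb E[Y\mid X=\cdot]$ and its covariance is $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$. We write

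$$\Sigma_\lambda=\Sigma+\lambda I,\qquad f_\lambda=\Sigma_\lambda^{-1}\Sigma f,\qquad \mathcal N(\lambda)=\operatorname{Tr}(\Sigma_\lambda^{-1}\Sigma).$$

Operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.

**Further Notations.** For a random vector, $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$, $N$, the kernel or the tasks. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Complex powers use the principal branch.

## 3 Estimating the Task Covariance

### 3.1 Population Set-up

We observe $2n$ independent samples from each of $N$ tasks $\mu_1,\dots,\mu_N$. Each task satisfies the assumptions of Section 4.1, with known parameters. No relation between tasks is imposed. We study

$$\mathcal R(n,N)=\sup_K\ \inf_{\hat C}\ \sup_{\mu_1,\dots,\mu_N}\mathbb E\|\hat C-C_N\|_{HS},$$

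where $\hat C$ is any function of all the data. Throughout,

$$a=\min\{1,2\alpha\},\quad L=\min\{n,\log(eN)\},\quad \Lambda=(nL^a)^{1/\alpha},\quad \mathcal V=(nN)^{-\frac r{2r+1+p}} .$$

**Remark 1.** The projection $P$ onto the top $s$ eigenvectors of $C_N$ minimizes $\sum_i\|f_i-Pf_i\|^2$ among projections of rank $s$. It is the shared representation when one exists, and the best substitute in RKHS norm otherwise.

### 3.2 Learning Set-up

Fix $\varepsilon\in(0,1/4)$ and $k=\lceil6/(\alpha\varepsilon)\rceil$. Split each task's sample into two halves, and each half into $2k$ blocks of size $n'=\lfloor n/(2k)\rfloor$.

**Step 1: extrapolation.** For $J\in\mathbb N$ and $\rho>0$, put $w_j(\zeta)=\rho\,(j\zeta)^{1/\alpha-1}$ and

$$B(\zeta)=\sum_{U\subseteq[J]}\zeta^{|U|}(1-\zeta)^{J-|U|}\ \mathbb E\Big[\Big(I+\sum_{j\in U}w_j(\zeta)\,\phi_j\otimes\phi_j\Big)^{-1}\Big],\tag{1}$$

where the $\phi_j$ are independent copies of $\phi(X)$. For $\zeta\in(0,1)$, $-B(\zeta)f$ is the bias of a weighted ridge regression on about $J\zeta$ points.

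If $J\zeta\le n'/2$, one block gives an estimate $\hat B(\zeta)$. Draw $U$ by including each index independently with probability $\zeta$, assign distinct inputs to its elements, and return the inverse in (1). If $|U|>n'$, return $0$.

We choose

$$J=n^3,\quad \rho=n^{-2\varepsilon/\alpha},\quad h=\lceil Ln^{-\varepsilon}\rceil,\quad z_*=h^2n^{-\varepsilon},\quad \zeta(z)=\frac{n'}{2J}\Big(\frac zh\Big)^{a(1-\varepsilon)}.$$

Let $\zeta_*=\zeta(z_*)$, $\lambda^{-1}=\zeta_*\sum_{j\le J}w_j(\zeta_*)$ and $\Pi(z)=\prod_{l=1}^h\frac{z-l}{z+l}$. We estimate $\Sigma_\lambda^{-1}$ by

$$\hat W=\frac1\lambda\sum_{l=1}^hc_l\,\hat B(\zeta(l)),\qquad c_l=\frac{\Pi(z_*)}{\Pi'(l)\,(z_*-l)}.\tag{2}$$

If $L\le n^{3\varepsilon}$, we skip the extrapolation and use the empirical resolvent $\hat W=\hat\Sigma_\lambda^{-1}$ of one block, with $\lambda$ free.

**Step 2: refinement.** Starting from $g_0=0$, iterate

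$$g_j=g_{j-1}+\hat W_j\big(\hat b_j-(\hat\Sigma_j+\lambda I)g_{j-1}\big),\qquad j\in[k].\tag{3}$$

Here $\hat W_j$ comes from block $2j-1$, while $\hat b_j$ and $\hat\Sigma_j$ average $y\phi(x)$ and $\phi(x)\otimes\phi(x)$ over block $2j$. The task estimate is $g_k$.

**Step 3: aggregation.** Let $\hat f_{i,j}$ and $\hat f'_{i,j}$ be estimates at regularization level $\lambda^{j/m}$ from the two halves of task $i$, with $\hat f_{i,0}=0$. Set

$$\hat C=\frac1N\sum_{i=1}^N\sum_{j=1}^m(\hat f_{i,j}-\hat f_{i,j-1})\otimes\hat f'_{i,m+1-j}.\tag{4}$$

Pairing fine levels with coarse ones avoids multiplying two large variances. The number $m$ of levels is a constant, and $m=1$ when (2) is used.

### 3.3 Instantiation in Data Space

By Woodbury's identity, each inverse in Step 1 can be applied by solving a linear system in a Gram matrix. Every task estimate therefore lies in the span of its training features, and costs polynomially many kernel evaluations and arithmetic operations. The singular vectors of (4) are computed as in Meunier et al. (2023, Section 3.3).

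## 4 Main Results

### 4.1 Regularity Assumptions

Fix $0<p\le\alpha\le1$, $0<r\le1$ and $c_0,R>0$. Up to normalization, the following are Assumptions 3–6 of Meunier et al. (2023).

**Assumption 1 (Eigenvalues).** The $j$th largest eigenvalue of $\Sigma$ is at most $c_0j^{-1/p}$.

**Assumption 2 (Embedding).** $\|\Sigma^{(\alpha-1)/2}\phi(X)\|^2\le c_0$ almost surely.

**Assumption 3 (Source).** $f=\Sigma^rg$ for some $g$ with $\|g\|\le R$.

**Assumption 4 (Outputs).** $|Y|\le1$.

Assumption 2 is vacuous when $\alpha=1$ and $c_0\ge1$. We use three standard consequences, valid for all $\lambda,\Gamma>0$:

$$\mathcal N(\lambda)\lesssim\lambda^{-p},\qquad\|f_\lambda-f\|\le R\lambda^r,\qquad\langle\phi(X),(I+\Gamma\Sigma)^{-1}\phi(X)\rangle\le c_0\Gamma^{\alpha-1}\ \text{ a.s.}\tag{5}$$

### 4.2 Main Theorems

**Theorem 1.** *Let $n,N\ge1$.*

*(a) For every $\varepsilon>0$, $\ \mathcal R(n,N)\le C_\varepsilon\,(\mathcal V+n^\varepsilon\Lambda^{-r})$.*

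*(b) If $\alpha\ge1/2$ or $L\le n^{p/\alpha}$, then $\mathcal R(n,N)\ge c\,(\mathcal V+\Lambda^{-r})$. This bound also holds in operator norm.*

The condition in (b) always holds when $p=\alpha$. Because of the factor $n^\varepsilon$, Theorem 1 identifies the power of $L$ only when $\log N$ is at least a power of $n$. For $\alpha=1$ we can remove this slack. Define

$$N_0=n^{\frac{2r+1+p}\alpha-1},\qquad L_0=\min\{n,\log(e+N/N_0)\}.$$

**Theorem 2.** *For every $\alpha$, $\ \mathcal R(n,N)\gtrsim\mathcal V+(nL_0)^{-r/\alpha}$. If $\alpha=1$, then for all $n,N\ge1$,*

$$\mathcal R(n,N)\asymp(nN)^{-\frac r{2r+1+p}}+(nL_0)^{-r}.$$

Theorem 1(a) rests on the following bound, which does not depend on the dimension.

**Theorem 3 (Complex sample sizes).** *Let Assumption 2 hold, and let $\vartheta\in(0,\pi/2)$ and $q\ge1$. There are $c,C>0$, depending only on $(\vartheta,q,\alpha,c_0)$, with the following property. If $0<\eta\le c$, $\rho^\alpha\le c\eta$, $|\zeta|\le c$ and $|\arg\zeta|\le a\vartheta$, then*

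$$\|B(\zeta)\|\le\frac e\eta\exp\big(CJ|\zeta|\,\eta^{q/2}\big).$$

For comparison, at a fixed nonzero argument the coefficients in (1) have absolute sum exponential in $J|\zeta|$.

**Corollary 1 (Least possible bias).** *Let $\mathcal B(n)=\sup_K\inf_{\hat f}\sup_\mu\|\mathbb E\hat f-f\|$, where $\hat f$ ranges over integrable estimators based on $n$ samples of one task. Then*

$$\mathcal B(n)=\begin{cases}n^{-2r/\alpha+o(1)},&\alpha\ge1/2,\\ n^{-r(2+1/\alpha)+o(1)},&p=\alpha\le1/2.\end{cases}$$

**Corollary 2 (Representation learning).** *Suppose eigenvalues $s$ and $s+1$ of $C_N$ differ by at least $\gamma>0$, and let $\hat P$ project onto the top $s$ right singular vectors of $\hat C$. Then $\mathbb E\|(I-\hat P)P\|$ obeys the upper bounds of Theorems 1 and 2, multiplied by $2/\gamma$. For $s=1$ and a small constant $\gamma$, every estimator of $P$ obeys the lower bounds.*

**Regimes of Gain.** The table compares error floors, omitting factors $n^{o(1)}$. The last column is optimal, provided $p=\alpha$ in the last row.

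| Regime | Meunier et al. (2023) | Theorem 1 |
|---|---|---|
| $N$ a large power of $n$, $r\le1/2$ | $n^{-r/\alpha}$ | $n^{-r/\alpha}$ |
| $N$ a large power of $n$, $r>1/2$ | $n^{-r/(1+p)}$ | $n^{-r/\alpha}$ |
| $N\ge e^n$, $\alpha\ge1/2$ | $n^{-r/2}$ | $n^{-2r/\alpha}$ |
| $N\ge e^n$, $\alpha<1/2$ | $n^{-r/2}$ | $n^{-r(2+1/\alpha)}$ |

When the representation is shared exactly, Theorem 1 of Meunier et al. bounds the target error from $n_T$ samples by a multiple of $\sqrt{s/n_T}+\|(I-\hat P)P\|$. Take $n_T\asymp n$ and a fixed gap. Corollary 2 then gives the parametric rate for every $r>\alpha/2$ once $N\ge n^{(1+p)/(2r)}$. This includes the interval $1/2<r<(1+p)/2$, which their analysis leaves out. With $N\ge e^n$, it suffices that $r>\alpha/(2+2a)$.

**Remark 2 (Scope of the lower bounds).** They use the linear kernel on the unit ball of $\ell_2$, with input distributions that vary across tasks. A particular kernel or a common input distribution may allow faster rates. The floor applies to $C_N$ and its leading eigenvector. We do not claim it for recovering the whole range of a $C_N$ known to have rank $s$.

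## 5 Analysis Outline

**Upper bound.** The map $z\mapsto B(\zeta(z))$ can be estimated at $z=1,\dots,h$. By Theorem 3 it is bounded on a large half-disc. Rational interpolation then recovers it almost up to $z=h^2$, with coefficients of size $e^{O(h)}$. Averaging $N$ tasks pays for these coefficients when $h\ll\log N$. We thus reach a sample size of about $nL^a$, and a regularization level of about $1/\Lambda$.

To prove Theorem 3, we add samples one at a time and dominate the resolvent by the exponential of a barrier potential. A sample of high leverage lowers the potential enough to pay for its complex weight. A sample of low leverage changes the potential almost linearly, and the Schwarz lemma then supplies the cancellation that the triangle inequality would lose.

**Lower bound.** An input of probability about $1/(nL)$ can be hidden by mixing over tasks in which its probability varies. Assumption 2 lets it carry an eigenvalue $(nL)^{-1/\alpha}$. Alternatively, a path of about $L$ inputs, each of probability about $1/n$, is unlikely to be seen in full by any task. Its covariance is a path Laplacian, with smallest eigenvalue of order $n^{-1/\alpha}L^{-2}$. The two eigenvalues cross at $\alpha=1/2$.

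## 6 Conclusion

More tasks reduce task-specific bias, up to a limit that no estimator can pass. Two gaps remain. For $\alpha<1$, our bounds differ by a factor $n^{\varepsilon}$. When $p<\alpha<1/2$ and $L>n^{p/\alpha}$, the upper bound of Theorem 1 and the lower bound of Theorem 2 both hold but do not match.

# Appendix

Section A proves the main results. It uses an aggregation lemma from Section B and a concentration lemma from Section C. Symbols introduced in a subsection are local to it.

## A Proofs of the Main Results

### A.1 Proof of Theorem 3

The case $\zeta=0$ is trivial. Otherwise put $\Gamma_j=|\zeta|\sum_{i\le j}|w_i(\zeta)|$. Comparison with an integral, followed by (5), gives for $j\ge1$

$$\alpha\rho\,(j|\zeta|)^{1/\alpha}\le\Gamma_j\le\rho\,(j|\zeta|)^{1/\alpha},\qquad|w_j|\,\langle\phi_j,(I+\Gamma_j\Sigma)^{-1}\phi_j\rangle\le c_0\alpha^{\alpha-1}\rho^\alpha.\tag{6}$$

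**Rotation.** Let $\theta=\arg\zeta$, $\omega=(1/\alpha-1/a)\theta$, $\varphi=(1/a-1)\theta$ and $\chi=\cos\vartheta$. Since $\alpha\le a\le\min\{1,2\alpha\}$,

$$\arg w_j=\omega+\varphi,\qquad|\omega|\le\vartheta,\qquad|\theta|+|\varphi|\le\vartheta .$$

After multiplication by $e^{-i\omega}$, each operator inverted in (1) has real part at least $\chi I$. Projecting the features onto the top $d$ eigenvectors of $\Sigma$ preserves (6), and the resulting $B(\zeta)$ converges as $d\to\infty$ by dominated convergence. We may therefore work in $\mathbb R^d$.

Let $\mathbb T$ be the set of complex symmetric matrices $S$ with $\operatorname{Re}S\succ0$. On this set, $\|S^{-1}\|\le\|(\operatorname{Re}S)^{-1}\|$. For unit vectors $u,v\in\mathbb C^d$, define holomorphic functions on $\mathbb T$ by $F_J(S)=u^*S^{-1}v$ and

$$F_{j-1}(S)=(1-\zeta)F_j(S)+\zeta\,\mathbb EF_j(S+e^{i\varphi}A_j),\qquad A_j=|w_j|\phi_j\phi_j^\top .$$

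Then $|u^*B(\zeta)v|=|F_0(e^{-i\omega}I)|$.

**The potential.** Choose constants in the following order:

- $\delta_0=1+\chi^{-1}\log(4/\chi)$ and $\epsilon_0=\chi^2/(128\delta_0)$;
- $\ell_0\in(0,1/4]$ with $e^{8(q+1)\ell_0}\le1+\epsilon_0$;
- $\beta=2^{q+2}\delta_0/\ell_0$.

Set

$$G(y)=\frac\beta{y(1+y)^q},\qquad y_0=\frac{\cos\omega}\eta,\qquad\epsilon_1=G(y_0),\qquad g(y)=\int_y^{y_0}(G(t)-\epsilon_1)\,dt .$$

For small $c$ we have $y_0\ge1$ and $\epsilon_1\le C\eta^q\le1/8$. The function $g$ is convex and nonnegative, with $g(y_0)=0$. Since $G(y)\ge1/y$ on $(0,1]$, we also have $1/y\le e^{1+g(y)}$ for all $y>0$. Define

$$T_j=\eta(I+\Gamma_j\Sigma),\qquad\Phi_j(S)=\operatorname{Tr}g\big(T_j^{-1/2}(\operatorname{Re}S)\,T_j^{-1/2}\big).$$

Then $|F_J|\le(e/\eta)e^{\Phi_J}$ on $\mathbb T$, and $\Phi_0(e^{-i\omega}I)=0$. It suffices to prove that

$$|F_j|\le Me^{\Phi_j}\text{ on }\mathbb T\quad\Longrightarrow\quad|F_{j-1}|\le Me^{C|\zeta|\eta^{q/2}}e^{\Phi_{j-1}}\text{ on }\mathbb T.\tag{7}$$

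Fix $S\in\mathbb T$, and write

$$Y=T_j^{-1/2}(\operatorname{Re}S)T_j^{-1/2},\qquad\psi=|w_j|^{1/2}T_j^{-1/2}\phi_j,\qquad Y_t=Y+t\psi\psi^\top.$$

By (6), $\|\psi\|^2\le\ell_0/4$ for small $c$. For real $t$ with $Y_t\succ0$, put

$$\Phi(t)=\operatorname{Tr}g(Y_t),\qquad\delta(t)=\psi^\top G(Y_t)\psi,\qquad\ell(t)=\psi^\top Y_t^{-1}\psi,$$

and abbreviate $\delta=\delta(0)$, $\ell=\ell(0)$. Then

$$\Phi'(t)=\epsilon_1\|\psi\|^2-\delta(t),\qquad\ell(t)=\frac\ell{1+t\ell},\qquad|\delta'(t)|\le2(q+1)\delta(t)\ell(t).\tag{8}$$

For the last inequality, work in an eigenbasis of $Y_t$, with eigenvalues $y_i$. There $\delta'(t)=\sum_{i,l}\psi_i^2\psi_l^2\,G[y_i,y_l]$, where $G[\cdot,\cdot]$ is the divided difference. Since $G$ decreases and $y^{q+1}G(y)$ increases, $|G[y_i,y_l]|\le(q+1)G(y_i)/y_l$ whenever $y_i\le y_l$. Summing proves the claim.

In particular, if $\ell<\ell_0$, then for $|t|\le2$ we have $Y_t\succ0$ and $\ell(t)\le2\ell_0$. Hence

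$$|\delta(t)-\delta|\le\epsilon_0\delta\qquad(\ell<\ell_0,\ |t|\le2).\tag{9}$$

**Adding one sample.** We claim that, almost surely,

$$\frac{|(1-\zeta)F_j(S)+\zeta F_j(S+e^{i\varphi}A_j)|}{Me^{\Phi_j(S)}}\le1-\frac{\chi^2}8|\zeta|(\delta\wedge1)+8|\zeta|\epsilon_1.\tag{10}$$

We use that $|1-x|\le1-\chi|x|/2$ whenever $|\arg x|\le\vartheta$ and $|x|\le\chi$.

*Case 1: $\ell\ge\ell_0$ or $\delta\ge2\delta_0$.* Here $\delta(t)\ge\delta_0$ on $[0,1]$. If $\ell\ge\ell_0$, this follows from $G(y)\ge\beta2^{-q}(1/y-1)$ and $\ell(t)\ge\ell_0/2$. Otherwise it follows from (9). By (8),

$$\Phi(\cos\varphi)-\Phi(0)\le-(\delta_0-1)\chi=\log(\chi/4).$$

The left side of (10) is thus at most $|1-\zeta|+\chi|\zeta|/4\le1-\chi|\zeta|/4$.

*Case 2: $\ell<\ell_0$ and $\delta<2\delta_0$.* Consider the holomorphic function

$$H(z)=\frac{e^{\delta z}F_j(S+zA_j)}{Me^{\Phi_j(S)}},\qquad|z|\le2 .$$

We have $|H(0)|\le1$. By (8) and (9), $|H|\le e^\tau$ with $\tau=2\epsilon_0\delta+2\epsilon_1\le1$.

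If $\sum_lb_lx^l$ is bounded by $1$ on the unit disc, then $|b_l|\le1-|b_0|^2$ for $l\ge1$ (Wiener's form of the Schwarz lemma). Applying this to $e^{-\tau}H(2x)$ gives

$$|H(e^{i\varphi})-H(0)|\le2(e^\tau-|H(0)|).$$

Let $\sigma=1-\exp(-\delta e^{i\varphi})$. The left side of (10) is at most

$$|1-\zeta\sigma|\,|H(0)|+2|\zeta|(e^\tau-|H(0)|)\le|1-\zeta\sigma|+4|\zeta|\tau,$$

because the first expression is nondecreasing in $|H(0)|$ when $|\zeta|\le1/4$.

Write $\delta e^{i\varphi}=x+iy$. Then $\operatorname{Re}\sigma\ge1-e^{-x}\ge xe^{-x}$ and $|\operatorname{Im}\sigma|\le|y|e^{-x}$. It follows that $|\arg\sigma|\le|\varphi|$ and $|\sigma|\ge\chi(\delta\wedge1)/2$. So $|\arg(\zeta\sigma)|\le\vartheta$, and

$$|1-\zeta\sigma|\le1-\tfrac14\chi^2|\zeta|(\delta\wedge1).$$

Finally, $4\tau\le16\epsilon_0\delta_0(\delta\wedge1)+8\epsilon_1$ and $16\epsilon_0\delta_0=\chi^2/8$. This proves (10).

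**Moving the barrier.** Let

$$E=T_j^{-1/2}(T_j-T_{j-1})T_j^{-1/2}=\eta|\zeta|\,\mathbb E\psi\psi^\top\preceq I/2 .$$

The matrix in the definition of $\Phi_{j-1}(S)$ is similar to $Y^{1/2}(I-E)^{-1}Y^{1/2}$, and $0\preceq(I-E)^{-1}-I\preceq2E$. Convexity of $\operatorname{Tr}g$ and the bound $g'\ge-G$ give

$$\Phi_j(S)-\Phi_{j-1}(S)\le2\eta|\zeta|\ \mathbb E\,\psi^\top YG(Y)\psi .$$

Now $\psi^\top YG(Y)\psi\le\beta$. Splitting the spectrum of $Y$ at $\eta^{-1/2}$ shows that it is also at most $\eta^{-1/2}\delta+\beta\eta^{q/2}$. For small $c$, therefore,

$$\Phi_j(S)-\Phi_{j-1}(S)\le\frac{\chi^2}8|\zeta|\,\mathbb E(\delta\wedge1)+2\beta|\zeta|\eta^{q/2}.$$

Take expectations in (10) and use $1+x\le e^x$. The terms in $\mathbb E(\delta\wedge1)$ cancel, which proves (7). ∎

### A.2 Proof of Theorem 1(a)

We prove the bound with $n^{5\varepsilon/\alpha}$ in place of $n^\varepsilon$, which suffices. We may assume $n$ is large, since otherwise $\hat C=0$ works.

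**Bias after refinement.** Define

$$d_j=\Sigma_\lambda^{1/2}(g_j-f_\lambda),\qquad\tilde W_j=\Sigma_\lambda^{1/2}\hat W_j\Sigma_\lambda^{1/2},\qquad\tilde\Sigma_j=\Sigma_\lambda^{-1/2}(\hat\Sigma_j+\lambda I)\Sigma_\lambda^{-1/2}.$$

Then (3) reads

$$d_j=(I-\tilde W_j\tilde\Sigma_j)d_{j-1}+\tilde W_j\xi_j,\qquad\xi_j=\Sigma_\lambda^{-1/2}(\hat b_j-\hat\Sigma_jf_\lambda-\lambda f_\lambda).\tag{11}$$

Here $\mathbb E\tilde\Sigma_j=I$, $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|^2\le(1+R)^2\mathcal N(\lambda)/n'$. The blocks are independent, so $\mathbb Ed_k=(I-\mathbb E\tilde W_1)^kd_0$. Suppose that

$$n^{-2/\alpha}\le\lambda\le1\qquad\text{and}\qquad\|\mathbb E\tilde W_1-I\|\lesssim n^{-\varepsilon/2}.\tag{12}$$

Then $\|\mathbb Ed_k\|\lesssim n^{-3/\alpha}\le\lambda^{3/2}$, and (5) gives $\|\mathbb Eg_k-f\|\lesssim\lambda^r$.

**Case $L\le n^{3\varepsilon}$.** Let $n^{-(1-2\varepsilon)/\alpha}\le\lambda\le1$. By (5), Lemma 2 applies to $S=I+\hat\Sigma/\lambda$ and gives

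$$\mathbb E\|\tilde W_j-I\|^2+\mathbb E\|\tilde\Sigma_j-I\|^2\lesssim n^{-\varepsilon}.$$

Thus (12) holds. Moreover, by (11) and independence,

$$\mathbb E\|d_j\|^2\lesssim n^{-\varepsilon}\,\mathbb E\|d_{j-1}\|^2+\lambda^{-p}/n,$$

so $\operatorname{Var}(g_k)\lesssim1/(n\lambda^{1+p})$. Apply Lemma 1 with $\lambda=\max\{(nN)^{-1/(2r+1+p)},n^{-(1-2\varepsilon)/\alpha}\}$. The risk is at most a constant times $\lambda^r\le\mathcal V+n^{5\varepsilon/\alpha}\Lambda^{-r}$.

**Case $L>n^{3\varepsilon}$.** Now $n^{2\varepsilon}\le h\le2Ln^{-\varepsilon}$ and $2h\le z_*\le h^2$. Also $n^{1-3\varepsilon}L^a\lesssim J\zeta_*\le n^2$. By (6), the $\lambda$ of Step 1 satisfies

$$n^{-2/\alpha}\le\lambda\lesssim n^{5\varepsilon/\alpha}/\Lambda,$$

and $\lambda\le1$ because $J\zeta_*\ge n'/2$.

On the half-disc $\Omega=\{\operatorname{Re}z\ge0,\ |z|\le2h^2\}$ we have $|\zeta(z)|\le1/n$ and $|\arg\zeta(z)|\le a(1-\varepsilon)\pi/2$. The map $z\mapsto B(\zeta(z))$ is continuous on $\Omega$ and holomorphic inside. Theorem 3, with $\eta=n^{-\varepsilon}$ and $q=4/\varepsilon$, bounds it by $Cn^\varepsilon$. By the residue theorem,

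$$B(\zeta_*)-\sum_{l=1}^hc_lB(\zeta(l))=\frac{\Pi(z_*)}{2\pi i}\oint_{\partial\Omega}\frac{B(\zeta(z))}{\Pi(z)(z-z_*)}\,dz.\tag{13}$$

On the imaginary axis $|\Pi|=1$. On the arc, $1/|\Pi|\le\big(\frac{2h+1}{2h-1}\big)^h\le3$. Furthermore,

$$0<\Pi(z_*)\le\exp\Big(-\frac2{z_*}\sum_{l\le h}l\Big)\le e^{-n^\varepsilon}.$$

So (13) is negligible. Next,

$$\frac1{|\Pi'(l)|}=l\,\frac{(h+l)!}{l!\,l!\,(h-l)!}\le h\,9^h,$$

which gives $|c_l|\le9^h$. The event $|U|>n'$ has probability at most $e^{-n'/6}$, and $h=o(n')$. Hence $\mathbb E\hat W-\lambda^{-1}B(\zeta_*)$ is negligible.

At the real point $\zeta_*$ we have $B(\zeta_*)=\mathbb ES^{-1}$, where $S=I+\sum_j\mathbf 1\{j\in U\}\,w_j\phi_j\otimes\phi_j$ and $\mathbb ES=\Sigma_\lambda/\lambda$. By (6), Lemma 2 applies to $S$. This proves (12), so the bias is $O(\lambda^r)$.

Finally, $\|\hat W\|\le h9^h/\lambda\le e^{Ch}$, so $\|g_k\|\le e^{C'h}$ almost surely. With $m=1$ in (4),

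$$\mathbb E\|\hat C-C_N\|_{HS}\lesssim\lambda^r+e^{2C'h}/\sqrt N .$$

The last term is negligible, because $\log N\ge L-1$ and $h\le2Ln^{-\varepsilon}$. ∎

### A.3 Proof of the Upper Bound in Theorem 2

For $\alpha=1$ a simpler task estimator suffices. Given $\lambda\in[n^{-2},1]$, set

$$\ell=\Big\lceil\frac1{n\lambda}\Big\rceil,\qquad k=\Big\lfloor\frac n\ell\Big\rfloor,\qquad\gamma=\frac12\min\Big\{1,\frac1{n\lambda}\Big\}.$$

Run stochastic gradient descent, $g_j=g_{j-1}+\gamma(y_j-g_{j-1}(x_j))\phi(x_j)$, from $g_0=0$. With $T_\ell$ the Chebyshev polynomial, define

$$Q(x)=x\,\frac{1-T_\ell(x)}{\ell^2(1-x)}=\sum_{j=1}^\ell q_jx^j,\qquad\hat f=\sum_{j=1}^\ell q_j\,g_{jk}.$$

Then $Q(1)=1$, and $0\le Q(x)\le\min\{1,\,2x/(\ell^2(1-x))\}$ on $[0,1]$. The coefficients of $T_\ell$ have absolute sum at most $3^\ell$, so $\sum_j|q_j|\le4^\ell$.

**Bias.** We have $f-\mathbb E\hat f=Q((I-\gamma\Sigma)^k)f$. For $t\in(0,1]$ and $x=(1-\gamma t)^k$, the inequality $1/x-1\ge k\gamma t$ gives

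$$t\,Q(x)\le\frac2{\gamma k\ell^2}\le8\lambda .$$

Together with $Q\le1$, this yields $\|\mathbb E\hat f-f\|\le R(8\lambda)^r$.

**Variance.** Let $V_j$ be the covariance operator of $g_j$, and let $\sigma=1+R$. Since $\|\mathbb Eg_j\|\le R$, the law of total covariance gives the usual recursion

$$V_{j+1}\preceq(I-\gamma\Sigma)V_j(I-\gamma\Sigma)+\gamma^2(\sigma^2+\|V_j\|)\Sigma .$$

By induction, $V_j\preceq2\sigma^2\gamma^2\sum_{i<j}(I-\gamma\Sigma)^{2i}\Sigma$ and $\|V_j\|\le\sigma^2$. Hence $\operatorname{Tr}V_j\le4\sigma^2\gamma\,\mathcal N(1/(n\gamma))$ for $j\le n$. As $n\gamma\le1/\lambda$, we obtain $\operatorname{Var}(\hat f)\lesssim16^\ell/(n\lambda^{1+p})$.

**Conclusion.** Apply Lemma 1. If $N\le N_0=n^{2r+p}$, take $\lambda=(nN)^{-1/(2r+1+p)}$. Then $\ell=1$ and the risk is $O(\mathcal V)$. Otherwise take $\ell=\lceil L_0/10\rceil$ and $\lambda=1/(n\ell)$. The risk is at most a constant times

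$$\lambda^r\big(1+16^\ell\ell^2\sqrt{N_0/N}\big)\le\lambda^r\big(1+e^{5\ell}\sqrt{N_0/N}\big)\lesssim(nL_0)^{-r}.\qquad∎$$

### A.4 Proofs of the Lower Bounds

Use the linear kernel on the unit ball of $\ell_2$, with basis $e_0,e_1,\dots$. Choose small constants $c_1,c_2,c_3$ in this order.

Every task puts mass at least $1/2$ on the input $\sqrt{c_1}\,e_0$, and the rest on $e_0^\perp$. Labels are $\pm1$, with regression function

$$f_i=c_2e_0+v_i,\qquad v_i\perp e_0,\qquad\|v_i\|=H:=c_3\lambda^r .$$

In each construction, $v_i$ lies in the range of $\Sigma_i$, and $\lambda\le1$ is a lower bound on the nonzero eigenvalues of $\Sigma_i$ on $e_0^\perp$. Thus Assumptions 3 and 4 hold, and $|f_i|\le1/2$ on the support. The input $\sqrt{c_1}\,e_0$ is compatible with Assumptions 1 and 2 for small $c_1$.

With $\bar v=\frac1N\sum_iv_i$, we have $C_Ne_0=c_2^2e_0+c_2\bar v$. We construct priors under which every estimator of $\bar v$ has risk at least $H/4$. This implies

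$$\mathbb E\|\hat C-C_N\|\ge c_2H/4.\tag{14}$$

We use the two-point bound: if a uniform sign $\omega$ indexes two laws at total variation distance at most $1/2$, then $\mathbb E|\hat\omega-\omega|\ge1/2$ for every real-valued estimator $\hat\omega$.

**Rare inputs.** Let $(u,z)\in[u_0,1]\times\{\pm1\}$ be a random pair with

$$\mathbb Ez\ge7/8,\qquad\mathbb E[zu^l]=0\quad(1\le l\le D).\tag{15}$$

Draw independent copies $(u_{ij},z_{ij})$ for $i\in[N]$ and $j\in[m]$, and an independent uniform $\omega\in\{\pm1\}^m$. A sample of task $i$ falls in each of $m$ cells with probability $b$, where $mb\le1/2$. In cell $j$, the input is $\kappa e_j$ with probability $u_{ij}$, and $0$ otherwise. Put

$$v_i=\frac H{\sqrt m}\sum_{j=1}^m\omega_jz_{ij}e_j,\qquad\lambda=\kappa^2bu_0 .$$

The nonzero eigenvalues on $e_0^\perp$ are $\kappa^2bu_{ij}$. So the task is admissible provided

$$\kappa\le1,\qquad\kappa^2b\le c_1m^{-1/p},\qquad\lambda^\alpha\le2c_1^\alpha\,bu_0.\tag{16}$$

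Reveal the cell of every sample. Given the cells and $\omega$, the data from different task–cell pairs are independent. Suppose a pair $(i,j)$ contains $M$ samples, and write $t=\kappa H/\sqrt m$. An outcome with $l$ nonzero inputs, labelled $y_1,\dots,y_l$, has probability

$$2^{-M}\,\mathbb E\Big[u^l(1-u)^{M-l}\prod_{k\le l}(1+\omega_jzty_k)\Big].$$

The part depending on $\omega_j$ is absent if $l=0$, and is otherwise a multiple of $\mathbb E[zu^l(1-u)^{M-l}]$. By (15), it vanishes when $M\le D$. When $M>D$, convexity bounds the Kullback–Leibler divergence caused by flipping $\omega_j$ by $4Mt^2$. Over all tasks, this divergence is at most

$$\mathrm{KL}:=4N\,\frac{\kappa^2H^2}m\,\mathbb E[M\mathbf 1\{M>D\}],\qquad M\sim\operatorname{Bin}(2n,b).$$

Suppose $\mathrm{KL}\le1/2$. By Pinsker's inequality, the two-point bound applies to each $\omega_j$. Also $\mathbb E|1-\frac1N\sum_iz_{ij}|\le1/8$. Therefore

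$$\mathbb E\|\hat v-\bar v\|\ge m^{-1/2}\sum_j\mathbb E|\langle\hat v-\bar v,e_j\rangle|\ge3H/8 .$$

We now make two choices of parameters.

*The term $\mathcal V$.* Take $D=0$, $u=z=u_0=1$, and

$$m=\lceil(nN)^{p/(2r+1+p)}\rceil,\qquad b=\frac1{2m},\qquad\lambda=c_1m^{-1/p}.$$

Since $p\le\alpha\le1$, (16) holds. Moreover $\mathrm{KL}=8nN\lambda H^2/m\le8c_3^2$, and $H\asymp\mathcal V$.

*The term $(nL_0)^{-r/\alpha}$.* Take

$$D=\lceil12L_0\rceil,\quad u_0=\frac1{16D^2},\quad b=\frac{L_0}{2n},\quad m=\big\lfloor(n/L_0)^{p/\alpha}\big\rfloor,\quad\lambda=c_1(bu_0)^{1/\alpha}.$$

For a polynomial $Q$ of degree at most $D$, Markov's inequality states that $\sup_{[0,1]}|Q'|\le2D^2\sup_{[0,1]}|Q|$. It implies $|Q(0)|\le\frac87\sup_{[u_0,1]}|Q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[u_0,1]$, of total variation at most $8/7$, with $\int Q\,d\nu=Q(0)$ for all such $Q$. Draw $u$ from the normalization of $|\nu|$, and let $z$ be the sign of $\nu$ at $u$. This gives (15).

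Here $\kappa^2=c_1(bu_0)^{1/\alpha-1}$, so $\kappa^2b\le c_1b^{1/\alpha}$ and (16) holds. Since $bu_0\le1/n$ and $1/m\le2L_0n^{-p/\alpha}$, we have $\kappa^2H^2/m\le2c_3^2L_0/N_0$.

If $L_0=n$, then $D\ge2n$ and $\mathrm{KL}=0$. Otherwise $N/N_0\le e^{L_0}$, and

$$\mathbb E[M\mathbf 1\{M>D\}]\le L_0(eL_0/D)^D\le L_0e^{-12L_0}.$$

Hence $\mathrm{KL}\le8c_3^2$. As $H\asymp(nL_0)^{-r/\alpha}$, this completes the proof of Theorem 2. Since $L_0\le2L$, it also proves Theorem 1(b) for $\alpha\ge1/2$.

**Long paths.** Suppose $L\le n^{p/\alpha}$. Let $k=\lceil3L\rceil$ and $b=1/(8n)$, and define $\kappa$ by $4b\kappa^2=c_1n^{-1/\alpha}$. Put

$$\tilde e_0=0,\qquad\tilde e_j=e_j\quad(1\le j<k),\qquad\tilde e_k=e_k/\sqrt k .$$

Draw a uniform sign $\omega$. Independently for each task, draw signs $z_1,\dots,z_k$ uniformly subject to $\prod_jz_j=\omega$, and set $\sigma_j=z_1\cdots z_j$. The task puts mass $b$ on each of the inputs

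$$x_j=\kappa(\tilde e_j-z_j\tilde e_{j-1}),\qquad j\in[k],$$

which is possible because $kb\le3/8$. Its perturbation is

$$v=\frac H{\sqrt{2k-1}}\Big(\sum_{j=1}^{k-1}\sigma_je_j+\sqrt k\,\omega\,e_k\Big).$$

For $g\in\operatorname{span}\{e_1,\dots,e_k\}$, put $t_0=0$ and $t_j=\sigma_j\langle g,\tilde e_j\rangle$. Then

$$\langle g,\Sigma g\rangle=b\kappa^2\sum_j(t_j-t_{j-1})^2,\qquad\sum_jt_j^2\le\|g\|^2\le2k\max_jt_j^2\le2k^2\sum_j(t_j-t_{j-1})^2 .$$

So the $k$ eigenvalues on this span lie between $\lambda:=c_1n^{-1/\alpha}/(8k^2)$ and $c_1n^{-1/\alpha}$. Assumption 1 holds because $k\le4n^{p/\alpha}$. Assumption 2 holds because $b\,x_j\otimes x_j\preceq\Sigma$, which gives

$$\langle x_j,\Sigma^{\alpha-1}x_j\rangle\le(c_1n^{-1/\alpha})^\alpha/b=8c_1^\alpha .$$

We have $\langle v,x_j\rangle=0$ for $j\ge2$, while $\langle v,x_1\rangle$ depends only on $z_1$. Thus an observation at $x_j$ depends on the signs only through $z_j$. Any $k-1$ of the signs are independent and uniform, whatever the value of $\omega$. A task is therefore uninformative about $\omega$ unless it samples all $k$ inputs.

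That event has probability at most $(2nb)^k=4^{-k}$, and is impossible if $L=n$. The laws under $\omega=\pm1$ are consequently equal, or at total variation distance at most $N4^{-k}\le1/2$. Since $\langle\bar v,e_k\rangle=\omega H\sqrt{k/(2k-1)}$, the two-point bound gives risk at least $H/4$. Here $H\asymp(n^{1/\alpha}L^2)^{-r}$, which proves Theorem 1(b) for $\alpha<1/2$. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** For the upper bound, run Steps 1 and 2 with $L=n$ and use the bias bound of Section A.2.

For the lower bound, use rare inputs with $L_0=n$, so that $m=1$, or long paths with $L=n$. In both cases the prior-averaged law of a task's sample does not depend on $\omega$. Neither, then, does the prior average of $\mathbb E\hat f$. The prior averages of $f$ under $\omega=\pm1$ are at least $H$ apart, so some task has bias at least $H/2$. ∎

**Corollary 2.** Wedin's theorem, in the form of Meunier et al. (2023, Appendix A.2), gives $\|(I-\hat P)P\|\le2\|\hat C-C_N\|/\gamma$. This proves the upper bounds.

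In the constructions of Section A.4, $C_N$ has trace $c_2^2+H^2$ and top eigenvalue at least $c_2^2$. Taking $c_3\le c_2/8$, the gap is at least $c_2^2/2$, and $\|C_N-c_2^2P\|\le H^2$. Apply (14) to $\hat C=c_2^2\hat P$. Since $\|\hat P-P\|=\|(I-\hat P)P\|$ for rank-one projections,

$$c_2^2\,\mathbb E\|(I-\hat P)P\|\ge c_2H/4-H^2\ge c_2H/8.\qquad∎$$

## B Auxiliary Results

**Lemma 1.** *Let $A,V\ge1$ and $n^{-A}\le\lambda\le1$. Suppose that for every $\lambda'\in[\lambda,1]$, some estimator based on $n$ samples satisfies, for all tasks,*

$$\|\mathbb E\hat f-f\|\lesssim(\lambda')^r,\qquad\operatorname{Var}(\hat f)\le\frac V{n(\lambda')^{1+p}} .$$

*Then (4) with $m=\lceil2A\rceil$ satisfies $\mathbb E\|\hat C-C_N\|_{HS}\le C_A\big(\lambda^r+V(nN\lambda^{1+p})^{-1/2}\big)$.*

*Proof.* Fix a task and write $\bar f_j=\mathbb E\hat f_{i,j}$. Its contribution to (4) has bias

$$\sum_{j=1}^m(\bar f_j-\bar f_{j-1})\otimes(\bar f_{m+1-j}-f)+(\bar f_m-f)\otimes f .$$

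The $j$th summand has norm $O(\lambda^{r(j-1)/m}\lambda^{r(m+1-j)/m})=O(\lambda^r)$. The last term is also $O(\lambda^r)$.

For independent $g$ and $g'$,

$$\operatorname{Var}(g\otimes g')=\operatorname{Var}(g)\operatorname{Var}(g')+\operatorname{Var}(g)\|\mathbb Eg'\|^2+\operatorname{Var}(g')\|\mathbb Eg\|^2 .$$

Put $v_j=V/(n\lambda^{(1+p)j/m})$. The choice of $m$ gives $v_1\le V$, so $v_jv_{m+1-j}=v_1v_m\le Vv_m$. Each task therefore contributes variance $O(Vv_m)$. Averaging over the independent tasks finishes the proof. ∎

## C Concentration Inequalities

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1) in the following form. Let $Z_j$ be finitely many independent positive trace-class operators with $\|Z_j\|\le u$ and $\sum_j\mathbb EZ_j\preceq I$. For $2\sqrt u\le x\le1$,

$$\mathbb P\Big(\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|>x\Big)\le8\Big(1+\operatorname{Tr}\sum_j\mathbb EZ_j\Big)e^{-x^2/(3u)}.\tag{17}$$

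For matrices, take as variance bound $u\sum_j\mathbb EZ_j$ with its top eigenvalue raised to $u$. The operator case follows by compressing to increasing finite-dimensional subspaces.

**Lemma 2.** *Let $S=I+\sum_jA_j$ with finitely many independent positive operators $A_j$. Put $\bar S=\mathbb ES$ and $Z=\bar S^{-1/2}S\bar S^{-1/2}$. Suppose that, almost surely, $\operatorname{Tr}(S-I)\le n^C$ and $\|\bar S^{-1/2}A_j\bar S^{-1/2}\|\le Cn^{-2\varepsilon}$. Then*

$$\mathbb E\|Z-I\|^2+\mathbb E\|Z^{-1}-I\|^2\lesssim n^{-\varepsilon}.$$

*Proof.* By (17), $\|Z-I\|\le n^{-\varepsilon/2}$ outside an event of negligible probability. For large $n$, this also gives $\|Z^{-1}-I\|\le2n^{-\varepsilon/2}$. On the exceptional event, use $\|Z\|,\|Z^{-1}\|\le1+n^C$. ∎
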